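# MARKEDNESS ORDERS FOR MEMORYLESS INFERENCE FROM RECURRENT POSITIVE EXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification in the limit is studied for learners that guess only languages of the given family and retain nothing but the language currently guessed. Every string of the target is assumed to recur in the input. Kapur and Bilardi found such learners for families linearly ordered by inclusion and learnable in a responsive, consistent and conservative (RCC) way. Here it is shown that a suitable linear order can be constructed for much more general families. Call the subfamily agreeing with finitely many positive and negative examples a *section*. If all nonempty sections of a countable family are RCC learnable, then the family can be ordered so that it is learned by moving to the next language containing the current string. Consequently, all nonempty sections are RCC learnable if and only if they all have responsive memoryless learners. The equivalence also holds for uniformly computable learners when emptiness of sections is decidable. RCC learnability of the family alone is not sufficient.

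The cost in examples is also bounded. If some learner with unlimited memory identifies each of $n\ge2$ languages from $d$ designated examples, then a suitable order does so from a sequence of $\lceil 2d\ln n\rceil$ designated examples. For large $n$ and $d\le n^{1/3}$, this is optimal among orders to within a factor of about four. For arbitrary memoryless learners, $\Omega(\log n/\log\log n)$ designated examples can be necessary when $d=2$.

## 1 Introduction

In the paradigm of Gold (1967), a learner reads the strings of an unknown language from a known family and must eventually settle on a correct guess. Positive examples never contradict a guess that is too large. Angluin (1980) characterized the families that are learnable despite this, and introduced *conservative* learners, which abandon a guess only when it is contradicted. Such a learner has to obey the *subset principle* (Berwick, 1985): a guess that contains the data must be minimal among the languages that do. Kapur & Bilardi (1989) characterized several kinds of conservative learning by functions that select such minimal languages.

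The general learners of Kapur and Bilardi store all their input. There is one exception in their paper. For a family linearly ordered by inclusion, their Proposition 9 gives a learner that needs only its last guess and the current string. This is the kind of learner usually assumed in studies of language acquisition (Wexler & Culicover, 1980; Gibson & Wexler, 1994), where the families are seldom linearly ordered.

Fodor & Sakas (2005) argued that, under other standard assumptions, such learning conflicts with the subset principle. A learner that selects a minimal language for the current string alone keeps losing what it has acquired. The remedies they consider are costly in memory, speed or computation. We ask when the subset principle can be followed without memory, and how many more examples are then needed.

We assume that every string of the target recurs, as happens with probability one under independent sampling with full support. On such *fat* presentations, learners that keep only their last *index* are known to be powerful (Osherson, Stob & Weinstein, 1986; Lange & Grieser, 2002). Those constructions use redundant hypothesis spaces, in which the index records past data.

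When the state is just a language of the family, the standard method is to step through a list in which subsets come first. Kleinberg, Mehrotra, Saberi & Velegkas (2026) use this method for approximate identification of finite families. It is unavailable if some language includes infinitely many others, and it may take one step for each language on the list. Baltag, Gierasimczuk & Smets (2019) use orders that are not well founded for identification in the limit, but their learners condition on all past data.

In Section 3 we construct *markedness orders*, in which the learner simply moves to the next language containing the current string. Such an order exists for every countable family with tell-tale subsets in which least upper bounds can be found relative to finite negative evidence. This gives an exact characterization of the families all of whose nonempty sections have responsive memoryless learners. The order is computable under effective forms of the same hypotheses. Section 4 gives applications, and Section 5 shows that ordinary least upper bounds do not suffice.

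Sections 6 and 7 concern the number of examples that have to arrive, in order but with arbitrary other examples in between, before the guess is certain to be correct. For $n$ languages, giving up memory multiplies this number by at most $O(\log n)$. For the infinite families of Section 3, a bound polynomial in the size of the target remains polynomial. The logarithmic factor is necessary for markedness orders, and is necessary up to a factor $O(\log\log n)$ for all memoryless learners. We make no claim about the running time of the learners.

The construction borrows the idea of ordered cues, where a cue of high priority resets later decisions, from Dresher & Kaye (1990). The way we order a tree is familiar from priority arguments (Soare, 1987). Other debts are noted where they arise.

## 2 Background

Let $\Sigma$ be a finite alphabet. The *standard order* lists $\Sigma^*$ by length and then lexicographically. A *family* $F$ is a countable set of nonempty languages, and $F_0=F\cup\{\emptyset\}$. The family is *indexed* if it is given as $L_1,L_2,\ldots$ with $x\in L_i$ decidable. A *presentation* of $K$ is an infinite sequence whose terms are exactly the strings of $K$. It is *fat* if each of them occurs infinitely often.

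After each input string, a learner for $F$ either guesses a member of $F$ or abstains. It succeeds on a presentation of $K$ if its guesses converge to $K$. It is *responsive* if it never abstains on data from a member of $F$, and *consistent* if each guess contains all the data read. It is *conservative* if it keeps a guess as long as that guess contains all the data. An *RCC learner* has these three properties and succeeds on all presentations of all members of $F$. Learners need not be computable unless this is stated.

A finite set $T\subseteq L$ is a *tell-tale* of $L$ if no $L'\in F$ satisfies $T\subseteq L'\subsetneq L$. In that case $L$ is called a *least upper bound* (l.u.b.) of $T$. A *tell-tale list* is a sequence of pairs $(T,L)$, with $T$ a tell-tale of $L$, in which every language of $F$ occurs. In effective statements, languages are given by indices and finite sets are given explicitly.

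**Theorem 1.** (Kapur & Bilardi (1989), Theorems 2, 3 and 6) Let $F$ be an indexed family.

(a) $F$ has a computable RCC learner if and only if some computable function assigns an l.u.b. to every nonempty finite subset of a member of $F$, and has every member of $F$ among its values.

(b) $F$ has a computable conservative learner that succeeds on all presentations if and only if it has a recursively enumerable tell-tale list.

**Definition 1.** A *memoryless learner* for $F$ is a function $\delta:F_0\times\Sigma^*\to F_0$ with the following property. For every fat presentation $s_1,s_2,\ldots$ of any $K\in F$, the sequence
$$G_0=\emptyset,\qquad G_i=\delta(G_{i-1},s_i)$$
is eventually equal to $K$. The value $\emptyset$ stands for abstention. The learner is *computable* if one index can be chosen for each language so that an algorithm computes $\delta$ on the chosen indices. □

Some assumption of recurrence is needed even for three languages (cf. Kleinberg et al., 2026). Consider $\{0,1\}$, $\{0,2\}$ and $\{0,1,2\}$. After reading $0$, a responsive memoryless learner must guess one of the two smaller languages, say $\{0,1\}$, by Proposition 1 below. It then cannot distinguish $0,2,2,\ldots$ from $0,1,2,2,\ldots$.

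**Proposition 1.** A memoryless learner satisfies $\delta(L,x)=L$ for all $x\in L$, and is thus conservative. If a conservative learner succeeds on all fat presentations, and guesses $L$ after reading only strings of $L$, then those strings form a tell-tale of $L$.

**Proof.** On a fat presentation of $L$, the string $x$ occurs after convergence. This proves the first assertion. For the second, suppose the strings read lie in some $L'\subsetneq L$ of the family. Extend them to a fat presentation of $L'$. The learner never leaves $L$, and so it fails. □

**Definition 2.** A *markedness order* for $F$ is a linear order $\prec$ on $F_0$, with least element $\emptyset$, that satisfies two conditions.

(M1) For $L\in F_0$ and nonempty finite $S$, the set $\{L'\succeq L:S\subseteq L'\}$ is empty or has a least element, denoted $\mathrm{next}(L,S)$.

(M2) The function $\delta(L,x)=\mathrm{next}(L,\{x\})$, taken to be $L$ where next is undefined, is a memoryless learner for $F$.

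The order is *computable* if, with one index chosen for each language, an algorithm decides whether $\mathrm{next}(L,S)$ exists and computes it when it does. □

The guesses of this learner never decrease. The following consequence of (M1) is immediate by induction.

(B) As long as all strings read belong to $K\in F$, the guess is $\preceq K$ and contains the last string read.

In particular, the learner is responsive.

**Definition 3.** A finite sequence $y$ of strings of $K$ is a *trigger* for $K$, with respect to a given learner, if the learner guesses $K$ after every finite sequence of strings of $K$ that has $y$ as a subsequence. The subsequence need not be contiguous. □

A learner that has a trigger for every language succeeds on all fat presentations.

## 3 Responsive Memoryless Learning

We first describe a structure that yields a markedness order, and then show how to build it.

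**Definition 4.** A *cue tree* for $F$ is a rooted tree with vertex set $F$ or $F_0$, every vertex being at finite depth, together with the following data. Each vertex $M$ has a *priority list*, which enumerates $\Sigma^*-M$ without repetition. The list consists of finitely many strings followed by the remaining ones in standard order. The vertex is *plain* if its whole list is in standard order. The edges from $M$ to its children carry distinct labels from its list. Two conditions are required.

(C1) If $K$ lies in the subtree attached to $M$ by the label $y$, then $y$ is the first string on the list of $M$ that belongs to $K$.

(C2) Every infinite branch has infinitely many plain vertices.

The labels on the path from the root to $K$ are the *cues* of $K$. □

By (C1), a language contains its cues. Thus $\emptyset$, if present, is the root. A label leaving $M$ is not in $M$, so **the labels along any branch are distinct**.

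Order the vertices as follows. Each vertex precedes its descendants, and the subtrees attached to a vertex are arranged in the *reverse* of the order in which their labels occur on its list. If $\emptyset$ is not a vertex, put it first. This defines a linear order $\prec$ in which every subtree is an interval. It need not be well founded.

**Proposition 2.** The order of a cue tree is a markedness order. For every vertex other than the root, the sequence of its cues is a trigger. If the root belongs to $F$, any one of its strings is a trigger for it.

**Proof.** Fix a nonempty finite set $S$. The following search finds the least language containing $S$ in the subtree of $M$, or reports that there is none.

If $S\subseteq M$, return $M$. Otherwise let $x$ be the first string of $S$ on the list of $M$. By (C1), every descendant containing $S$ lies under a label that is not later than $x$. There are finitely many such labels. Search their subtrees in the order $\prec$ and return the first language found.

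The vertices that the search can visit form a finitely branching tree. At a plain vertex, the label followed is at most $\max S$ in the standard order. Labels on a branch are distinct, so by (C2) this tree has no infinite branch. By König's lemma, the search terminates.

Now let $L$ be a vertex. The languages $\succeq L$ consist of the subtree of $L$ and, for each proper ancestor $M$, the subtrees whose labels occur on the list of $M$ before the label leading to $L$. These are finitely many intervals, and searching them in order gives $\mathrm{next}(L,S)$. For $L=\emptyset$ we search the whole tree. This proves (M1).

Let $M_0,\ldots,M_r=K$ be the path from the root to $K$, with labels $y_1,\ldots,y_r$. The languages $L$ with $M_{j-1}\preceq L\prec M_j$ are $M_{j-1}$ itself and those attached to it under labels later than $y_j$. By (C1), none of them contains $y_j$.

Suppose the input consists of strings of $K$. By (B), every guess made lies between $M_0$ and $K$ and contains the last string read. Guesses never decrease. By induction on $j$, the guess is therefore $\succeq M_j$ once $y_1,\ldots,y_j$ have occurred as a subsequence. Taking $j=r$ proves the assertions about triggers, and (M2) follows. □

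Suppose that we can decide whether a given sequence is the cue sequence of a vertex and, if it is, compute an index and the priority list of that vertex. Then the order is computable. Indeed, the cues of a vertex can be recovered from its index by enumeration, and the search above is effective.

**Definition 5.** For finite sets of strings $S$ and $N$, the subfamily
$$F(S,N)=\{L\in F:S\subseteq L,\ N\cap L=\emptyset\}$$
is a *section* of $F$. It is *positive* if $S\ne\emptyset$. The family has *relative l.u.b.s* if every nonempty positive section has a member that is minimal under inclusion. It has *effective relative l.u.b.s* if an algorithm, given $S\neq\emptyset$ and $N$, either returns such a member or correctly reports that the section is empty. □

If $N\subseteq N'$, a minimal member of $F(S,N')$ is also minimal in $F(S,N)$, because its subsets avoid $N'$ too. So the definition asks for an l.u.b. of $S$ that avoids $N$. It is implied by the condition of Sato & Moriyama (1994) that every language containing $S$ includes an l.u.b. of $S$. The sets $N$ serve only to construct the order. The learner receives no negative evidence.

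Our trees are grown by the following scheme. Each vertex $M$ has a *cell*, a set of languages in which $M$ is minimal. The root is $\emptyset$, it is plain, and its cell is $F_0$.

Suppose $M$ has been given a cell and a priority list. By minimality, every other member of the cell contains a string on the list. Partition these members according to the first such string $y$. Each class is a positive section, obtained by requiring $y$ and forbidding its finitely many predecessors on the list. From each nonempty class choose a minimal member. It becomes the child labelled $y$, and the class becomes its cell.

The scheme satisfies (C1) and uses no language twice. A language that is never used belongs to all the cells along some infinite branch. The choices must be made so that this does not happen.

**Proposition 3.** If $F$ has a tell-tale list and relative l.u.b.s, then it has a cue tree. If the list is recursively enumerable and the relative l.u.b.s are effective, then the tree can be constructed effectively.

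**Proof.** Let the list be $(T_1,P_1),(T_2,P_2),\ldots$. All vertices will be plain. Given a nonempty cell $F(S,N)$, let $j$ be least with $P_j\in F(S,N)$.

* If $F(S,N\cup\{t\})$ is nonempty for some $t\in T_j$, take the first such $t$ and choose a minimal member of that section.
* Otherwise every member of the cell contains $T_j$. Then $P_j$ is minimal in the cell, and we choose it.

These choices are effective under the effective hypotheses.

Suppose that $K$ belongs to all the cells along an infinite branch. The cells decrease, so the number $j$ is nondecreasing along the branch. It is bounded by a position of $K$ on the tell-tale list, and so it is eventually constant.

From then on, $P_j$ remains in the cells and is never chosen. Hence each further vertex omits some string of $T_j$. The label by which the branch leaves that vertex is the first string of $P_j$ outside the vertex, and is therefore at most $\max T_j$. This is impossible for infinitely many distinct labels. □

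Propositions 2 and 3, with Theorem 1(b), give the main result of this section.

**Theorem 2.** If every language of a family $F$ has a tell-tale and $F$ has relative l.u.b.s, then $F$ has a markedness order. If $F$ is an indexed family with a computable conservative learner and effective relative l.u.b.s, then $F$ has a computable markedness order.

The hypotheses are necessary if the conclusion is to hold for all sections. A learner for a section is required to guess members of that section.

**Theorem 3.** The following are equivalent for a family $F$.

(1) Every nonempty section has an RCC learner.

(2) Every language has a tell-tale, and $F$ has relative l.u.b.s.

(3) Every nonempty section has a markedness order.

(4) Every nonempty section has a responsive memoryless learner.

Suppose that $F$ is indexed and that emptiness of positive sections is decidable. Then the equivalence also holds when the learners and orders are required to be computable uniformly in $(S,N)$, and (2) is replaced by the existence of a recursively enumerable tell-tale list and effective relative l.u.b.s.

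**Proof.** Each step below is valid for both versions.

Assume (2). A tell-tale list for $F$ restricts to one for any section, and a positive section of a section is a positive section of $F$. Thus Propositions 2 and 3 give (3), uniformly. By (B), (3) implies (4).

To obtain (1) from (3), guess $\mathrm{next}(\emptyset,D)$, where $D$ is the set of strings read. This learner is responsive, consistent and conservative. Given a target $K$, some finite sequence of its strings takes the memoryless learner to $K$. By (B), every language containing those strings is $\succeq K$. Once they are all in $D$, the guess is $K$.

Finally, assume (1) or (4). Since $F=F(\emptyset,\emptyset)$, we have a learner for $F$. Run it on all finite sequences, and record the data and the guess whenever the guess contains the data. By Proposition 1, this produces a tell-tale list.

Given a nonempty positive section $F(S,N)$, present one string $s\in S$ to its learner. The learner guesses a member of the section, and by Proposition 1 the set $\{s\}$ is a tell-tale of that member within the section. All members of the section contain $s$, so the guess is minimal. This proves (2). □

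## 4 Memoryless Learning of Special Families

By (B), a markedness order extends inclusion. For a linearly ordered family it is therefore inclusion itself, and its learner is the one in Proposition 9 of Kapur & Bilardi (1989).

Theorem 2 also applies to every family with tell-tales and no infinite descending chain. Further examples come from the following condition. Say that $F$ has *finite candidate sets* if, for every nonempty finite $S$, there is a finite set $C(S)\subseteq F(S,\emptyset)$ such that every member of $F(S,\emptyset)$ includes a member of $C(S)$.

**Proposition 4.** A family with tell-tales and finite candidate sets has a markedness order. The order can be taken to be computable if the family is indexed, $C(S)$ is computable from $S$, and equality of languages is decidable.

**Proof.** A positive section $F(S,N)$ is nonempty exactly when it meets $C(S)$. A minimal member of $F(S,N)\cap C(S)$ is minimal in $F(S,N)$. So Theorem 2 applies.

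In the effective case, remove duplicates from $F(S,N)\cap C(S)$ and take the language with the lexicographically least characteristic sequence. It is minimal, and the comparisons terminate because the languages are distinct.

A nonempty finite $S\subseteq L$ is a tell-tale of $L$ exactly when every member of $C(S)$ other than $L$ contains a string outside $L$. This condition is recursively enumerable, which gives the required tell-tale list. □

For example, fix $k$ and consider the unions of at most $k$ nonerasing pattern languages. They are identifiable (Wright, 1989; Motoki, Shinohara & Wright, 1991), and so have tell-tales (Angluin, 1980). From a union containing $S$ we may delete the patterns that match no string of $S$. The remaining patterns are no longer than the longest string of $S$, so there are computable finite candidate sets. This family therefore has a markedness order. For the family in which no variable is repeated within a pattern, the languages are regular, equality is decidable, and there is a computable markedness order.

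The move of a markedness learner depends only on its guess and on which languages contain the current string. If every string lies in exactly the same languages as infinitely many other strings, the learner consequently succeeds on all presentations, fat or not.

## 5 Relation between RCC and Memoryless Learning

In view of Theorems 1(a) and 2, one might expect ordinary l.u.b.s to be enough for memoryless learning. They are not, even if the learner is noncomputable and may abstain.

**Theorem 4.** There is an indexed family that has a computable RCC learner but no memoryless learner.

**Proof.** Let $U=\{0,1\}^+\cup\{\#^n:n\ge1\}$. The family consists of the languages
$$A_\sigma=U-\{\text{nonempty prefixes of }\sigma\}\quad(\sigma\in\{0,1\}^+),\qquad W_n=U-\{\#^n\}\quad(n\ge1).$$
Each $W_n$ is incomparable with all the other languages. Also, $A_\tau\subseteq A_\sigma$ exactly when $\sigma$ is a prefix of $\tau$.

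For nonempty $\sigma$, assign to $\{\sigma0,\sigma1\}$ its l.u.b. $A_\sigma$. To any other nonempty finite $S\subseteq U$, assign $W_n$ for the least $n$ with $\#^n\notin S$. Every language occurs as a value, so Theorem 1(a) gives a computable RCC learner.

Suppose there is a memoryless learner. Take a shortest sequence of strings of $A_0$ that leads it to $A_0$. The run never returns to $\emptyset$. By Proposition 1, each string lies outside the guess at which it is read.

Consider the following property of the set $D$ of binary strings read so far:

(∗) $D$ is empty, or some $\rho\in D$ is a prefix of all members of $D$.

We first show that if (∗) holds and the guess is $A_\tau$, then $\rho$ exists and is a prefix of $\tau$. Otherwise no member of $D$ is a prefix of $\tau$. All strings read then lie in $A_\tau$, and by Proposition 1 they form a tell-tale of it. To exclude $A_{\tau0}$ and $A_{\tau1}$, the set $D$ must contain both $\tau0$ and $\tau1$. But then $\rho$ is a prefix of $\tau$, a contradiction.

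Next, (∗) holds throughout the run. It holds after the first string. At a guess $W_n$, the string read is $\#^n$, and $D$ does not change. At a guess $A_\tau$, the string read is a prefix of $\tau$, as is $\rho$, and the shorter of the two witnesses (∗).

The last guess is $A_0$. Hence $\rho=0$ has been read, although $0\notin A_0$. □

## 6 Upper Bounds on the Length of Triggers

**Definition 6.** Finite sets $T_L\subseteq L$, one for each $L\in F$, are *non-clashing samples* if there are no distinct $L,L'$ with both $T_L\subseteq L'$ and $T_{L'}\subseteq L$ (Kirkpatrick, Simon & Zilles, 2019). □

Such samples describe what can be achieved with unlimited memory. If any learner has a trigger for each language, the underlying sets are non-clashing. Otherwise the concatenation of two triggers would force two different guesses. Conversely, given non-clashing samples, at most one $L$ satisfies $T_L\subseteq D\subseteq L$ for a data set $D$. A learner that guesses this $L$ has any listing of $T_L$ as a trigger.

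Each $T_L$ is a tell-tale of $L$, since $T_L\subseteq L'\subsetneq L$ would be a clash.

The counting in the next proof is of the kind used to bound query complexity by certificate size (Hegedüs, 1995; Hellerstein, Pillaipakkamnatt, Raghavan & Wilkins, 1996). A query learner is told when a string is absent and remembers the answers. In our setting the cue tree makes both unnecessary. Throughout, $d\ge1$.

**Proposition 5.** Let $R$ be a set of $r\ge1$ languages with non-clashing samples of size at most $d$. There are a language $P\in R$ and distinct strings $z_1,\ldots,z_s\notin P$, taken from the samples, with the following properties. Every other member of $R$ contains some $z_i$. For each $i$, the number of members in which $z_i$ is the first of these strings to occur is at most
$$1+\Bigl(1-\frac1{2d}\Bigr)(r-1).$$
If $r=1$, we may take $s=0$.

**Proof.** Put $R_0=R$, and suppose $R_{i-1}$ has $m\ge2$ members. In each of its $m(m-1)/2$ pairs, the sample of one member is not contained in the other. So for some $L\in R_{i-1}$, at least $(m-1)/2$ members fail to contain $T_L$. Some $z_i\in T_L$ is then missing from at least $(m-1)/(2d)$ members.

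Let $R_i$ consist of the members of $R_{i-1}$ that omit $z_i$. It is nonempty and excludes $L$, and
$$|R_{i-1}-R_i|\le m-\frac{m-1}{2d}\le 1+\Bigl(1-\frac1{2d}\Bigr)(r-1).$$
The string $z_i$ differs from the earlier ones, since $L$ omits them. Continue until only one language $P$ remains. □

**Theorem 5.** A family of $n\ge2$ languages with non-clashing samples of size at most $d$ has a markedness order in which every language has a trigger of length at most $\lceil2d\ln n\rceil$. The first language is triggered by any one of its strings, and the other triggers consist of strings from the samples.

**Proof.** Apply Proposition 5 to the family. Make $P$ the root, with $z_1,\ldots,z_s$ at the head of its list. Partition the other languages by the first $z_i$ they contain, and proceed recursively in each class. The result is a finite cue tree.

If a subtree rooted at depth $j$ has $r$ vertices, then $r-1\le(n-1)e^{-j/(2d)}$. This is less than $1$ when $j\ge2d\ln n$. Now apply Proposition 2. □

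Suppose the examples are drawn independently from the target $K$, and every string of $K$ that occurs in one of the samples has probability at least $\varepsilon$, where $0<\varepsilon\le1$. The expected wait for each cue is at most $1/\varepsilon$. So the expected number of examples before convergence is at most $\lceil2d\ln n\rceil/\varepsilon$. For a family described by $p$ binary parameters this is $O(dp/\varepsilon)$, although there may be $2^p$ languages.

For an infinite family, a single order must serve languages of every size. Let each language have a positive integer *size*, with at most $2^m$ languages of size at most $m$.

**Theorem 6.** Let $F$ have relative l.u.b.s and non-clashing samples. Suppose the sample of a language of size $m$ has at most $d(m)$ strings, where $d$ is a nondecreasing positive integer function. Then $F$ has a markedness order in which every language of size $m$ has a trigger of length at most $32\,m\,d(2m)$.

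**Proof.** Use the scheme of Section 3. At even depth, choose any minimal member of the cell and make it plain. This ensures (C2).

At odd depth, let the cell be $F(S,N)$. Its *phase* is the least $j\ge0$ for which it contains a language of size at most $2^j$. Let $R$ be the set of all such languages in the cell, and put $D=d(2^j)$. Apply Proposition 5 to $R$, obtaining $P$ and $Z=\{z_1,\ldots,z_s\}$.

* If $F(S,N\cup Z\cup\{t\})$ is nonempty for some $t\in T_P$, choose a minimal member of it. Begin its list with $z_1,\ldots,z_s,t$.
* Otherwise $P$ is minimal in $F(S,N\cup Z)$, because $T_P$ is a tell-tale. Choose $P$, and begin its list with $z_1,\ldots,z_s$.

In both cases the chosen language is minimal in the cell.

We count the odd vertices of phase $j$ on a branch. At the first of them, $|R|\le2^{2^j}$. The members of $R-\{P\}$ are distributed under the labels $z_i$, while $P$ is either chosen or placed under $t$. Hence each odd vertex multiplies $|R|-1$ by at most $1-1/(2D)$, as long as the phase lasts. Even vertices cannot enlarge $R$. After at most $2D2^j$ odd vertices, either the phase has ended or $R=\{P\}$.

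Once $R=\{P\}$, the phase continues past an odd vertex only if the branch follows a label in $T_P$. Labels are distinct, so this happens at most $D$ times. Phase $j$ therefore has at most
$$2D2^j+D+1\le4\cdot2^j\,d(2^j)$$
odd vertices on the branch.

Let $K$ have size $m$, and let $J\geq0$ be least with $2^J\ge m$, so that $2^J<2m$. A cell containing $K$ has phase at most $J$. The branch of cells containing $K$ thus has at most $4\cdot2^{J+1}d(2m)\le16\,m\,d(2m)$ odd vertices. So $K$ is chosen at depth at most $32\,m\,d(2m)$. Proposition 2 completes the proof. □

The theorem bounds the number of cues, not their lengths as strings.

## 7 Lower Bounds on the Length of Triggers

We first show that Theorem 5 is optimal for markedness orders, up to a constant factor. The family is a variant of the random tournament classes of Simon (2023).

**Theorem 7.** For all sufficiently large $n$ and all integers $1\le d\le n^{1/3}$, there is a family of $n$ languages with non-clashing samples of size $d$ such that, in every markedness order, the last language has no trigger of length at most $\frac12d\ln n$.

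**Proof.** Take distinct strings $t_{u,j}$ for $1\le u\le n$ and $1\le j\le d$. Initially each language $K_u$ contains all of them. Independently for each pair $\{u,v\}$, choose uniformly one of the $2d$ strings with first subscript $u$ or $v$. If the string is $t_{u,j}$, delete it from $K_v$. If it is $t_{v,j}$, delete it from $K_u$. The resulting languages are distinct, and the sets $\{t_{u,1},\ldots,t_{u,d}\}$ are non-clashing samples.

Let $\ell=\lfloor\frac12d\ln n\rfloor$. Fix $u$ and a set $Y$ of at most $\ell$ of the strings, of which $k_c$ have first subscript $c$. There are at least $n-\ell-1$ values $v\ne u$ with $k_v=0$. For these values the events $Y\subseteq K_v$ are independent, and each has probability
$$\prod_c\Bigl(1-\frac{k_c}{2d}\Bigr)\ge e^{-\ell/d}\ge n^{-1/2}.$$
Here we used $1-x\ge e^{-2x}$ for $0\le x\le\frac12$.

The probability that none of these events occurs is at most $\exp(-(n-\ell-1)/\sqrt n)$. There are at most $n(dn+1)^\ell=\exp(O(n^{1/3}\log^2n))$ pairs $(u,Y)$. For large $n$, some outcome therefore has the property that, for every such pair, $Y\subseteq K_v$ for some $v\ne u$.

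In this family let $K_u$ be last in a markedness order. By (B), any sequence of at most $\ell$ strings of $K_u$ leaves the learner at or below some $K_v\prec K_u$. Such a sequence is not a trigger. □

A memoryless learner need not follow an order. It may use incorrect guesses to encode information. We therefore prove the last bound for arbitrary *finite-state learners*. Such a learner has a finite set $Q$ of states, an initial state, a deterministic transition for each input string, and a guess attached to each state. A memoryless learner for $n$ languages has $n+1$ states.

Fix integers $b\ge512$ and $\ell\ge1$, and consider the complete $b$-ary tree of height $h=5\ell$. Write $|v|$ for the depth of a node $v$. For distinct leaves $u$ and $c$, let $p(u,c)$ be the depth of their lowest common ancestor. Take one string $(c,e)$ for each leaf $c$ and each $e\in\{0,1\}$. For every leaf $u$ define
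$$K_u=\{(u,0),(u,1)\}\cup\{(c,e):c\ne u,\ p(u,c)\equiv e \pmod 2\}.$$
No other language contains both $(u,0)$ and $(u,1)$. So these two strings form a trigger for every RCC learner.

**Proposition 6.** No learner with at most $2^{b/512}$ states has triggers of length at most $\ell$ for all the languages $K_u$.

**Proof.** Suppose one does. By appending strings, we may assume that each $K_u$ has a trigger $y^u_1,\ldots,y^u_\ell$ of length exactly $\ell$.

Call a state *$i$-good for $u$* if, starting from it, every finite sequence of strings of $K_u$ with subsequence $y^u_{i+1},\ldots,y^u_\ell$ leads to the guess $K_u$. Three facts follow from the definition.

* The initial state is $0$-good for every leaf.
* A state is $\ell$-good for at most one leaf.
* If $i<\ell$ and $q$ is $i$-good for $u$, then any sequence of strings of $K_u$ containing $y^u_{i+1}$ leads from $q$ to a state that is $(i+1)$-good for $u$.

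The *density* of a set of leaves below a node $v$ is the fraction of the leaves below $v$ that belong to the set. Say that $(v,i,\rho)$ *holds* if some state is $i$-good for a set of leaves of density at least $\rho$ below $v$.

*Claim.* Suppose $(v,i,\rho)$ holds, with $\rho>0$, $i<\ell$ and $|v|\le h-2$. Then for some node $v'$ with $|v'|\le|v|+2$, either $(v',i+1,\rho/32)$ or $(v',i,32\rho)$ holds.

To prove the claim, let $q$ be the given state. For each leaf $u$ below $v$ for which $q$ is $i$-good, write $y^u_{i+1}=(c_u,e_u)$. Keep the leaves with the more frequent value $e$ of $e_u$. If $|v|\equiv e\pmod2$, put $w=v$. Otherwise let $w$ be a child of $v$ below which the kept leaves are densest. The kept leaves below $w$ have density at least $\rho/2$, and $|w|\equiv e\pmod2$.

Let $u$ be a kept leaf below $w$. The string $(c_u,e)$ belongs to $K_{u'}$ for every leaf $u'$ below $w$, except possibly when $u'$ and $c_u$ lie below the same child of $w$. Indeed, if $c_u$ is not below $w$, then $p(u',c_u)=p(u,c_u)\equiv e$. If $c_u$ and $u'$ lie below different children of $w$, then $p(u',c_u)=|w|\equiv e$.

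Select each child of $w$ independently with probability $\frac12$. Retain a kept leaf $u$ if the child above it is selected and $c_u$ is not below another selected child. Each kept leaf is retained with probability at least $\frac14$. Some selection therefore leaves a set $X$ of density at least $\rho/8$ below $w$, and
$$y^u_{i+1}\in K_{u'}\quad\text{whenever } u,u'\in X \text{ lie below different children of } w.\tag{†}$$

Call a child of $w$ *heavy* if $X$ has density at least $\rho/16$ below it, and let $H$ be the number of heavy children. The densities below the heavy children sum to at least $b\rho/16$. If $H\le b/512$, one of them is at least $32\rho$, and the second alternative of the claim holds.

Otherwise $2^H>|Q|$. Choose one leaf of $X$ below each heavy child. Starting from $q$, read the strings $y^u_{i+1}$ of the chosen leaves, in the order of the children. By (†), the state reached is $(i+1)$-good for all the chosen leaves.

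Some state $q'$ is reached for more than a fraction $2^{-H}$ of the choices. Let $\alpha_j$ be the fraction of the leaves of $X$ below the $j$th heavy child for which $q'$ is $(i+1)$-good. Then $\prod_j\alpha_j>2^{-H}$, so some $\alpha_j$ exceeds $\frac12$. The first alternative holds at that child. This proves the claim.

Apply the claim repeatedly, starting from $(\text{root},0,1)$. Densities cannot exceed $1$, so at every stage the second alternative has occurred no more often than the first. While $i<\ell$, at most $2(\ell-1)$ steps have been taken. The depth is then at most $4(\ell-1)\le h-2$, so the claim remains applicable.

We reach a triple $(v,\ell,\rho)$ with $|v|\le4\ell$ and $\rho\ge32^{-\ell}$. Some state is thus $\ell$-good for at least $(b/32)^\ell>1$ leaves, which is impossible. □

**Theorem 8.** For infinitely many $n$ there is a family of $n$ languages with the following properties. Every RCC learner has triggers of length two for all the languages. For every memoryless learner, some language has no trigger of length at most
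$$\frac{\log_2n}{10\log_2\log_2n}.$$

**Proof.** Take $b=\ell^2$, so that $n=\ell^{10\ell}$. For large $\ell$ we have $n+1\le2^{b/512}$, and Proposition 6 applies to every memoryless learner. Finally, $\log_2n=10\ell\log_2\ell$ and $\log_2\log_2n\ge\log_2\ell$, so the displayed quantity is at most $\ell$. □

We do not know whether the factor $\log\log n$ can be removed from Theorem 8.
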